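\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\title{Distributed Maximal Matching in Power Graphs\\ has Logarithmic Dependence on the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed complexity of maximal matching in the power graph $G^k$ of an $n$-vertex network $G$ with degree at most $\Delta$, where $\Delta\ge3$. For $k=1$, the optimal running time of the form $f(\Delta)+O(\log^*n)$ is known to have $f(\Delta)=\Theta(\Delta)$. We show that for every constant $k\ge2$ it has $f(\Delta)=\Theta(\log\Delta)$, in both the LOCAL and CONGEST models. Thus, passing to a power graph makes this problem exponentially {\em easier}. For constant $k\ge2$ we prove the following.
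\begin{itemize}
\item A maximal matching of $G^k$ can be computed deterministically in $O(\log\Delta+\log^*n)$ CONGEST rounds. If $G$ is a tree, $O(\sqrt{\log n})$ rounds suffice as well.
\item Every deterministic LOCAL algorithm needs $\Omega(\min\{\log\Delta,\sqrt{\log n}\}+\log^*n)$ rounds, even on trees. For algorithms that succeed with probability $1-1/n$, the bound holds with $\sqrt{\log\log n}$ in place of $\sqrt{\log n}$.
\item Hence the deterministic complexity is settled on trees for all $\Delta$, and on general graphs for $\Delta\le2^{\sqrt{\log n}}$.
\end{itemize}
In the LOCAL model we also determine the dependence on $k$. The deterministic complexity is $\Theta(k^2\log\Delta+k\log^*n)$ whenever $k\ge2$ and $\Delta^k\le2^{\sqrt{\log n}}$.
\end{abstract}

\section{Introduction}

\subsection{Model and Results}
A network is an $n$-vertex graph $G=(V,E)$ whose degrees are at most $\Delta$. We assume $\Delta\ge3$ throughout. Vertices have distinct IDs from a range $[n^c]$, for a constant $c\ge1$, where $[m]=\{1,\dots,m\}$. They know $n$, $\Delta$ and the IDs of their neighbors, and communicate over the edges in synchronous rounds. Messages have $O(\log n)$ bits in the {\em CONGEST} model and are unrestricted in the {\em LOCAL} model. Logarithms are to base $2$.

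The {\em power graph} $G^k$ joins every two vertices at distance at most $k$ in $G$. A {\em maximal matching of $G^k$} is a collection of disjoint pairs, each at distance at most $k$, such that any two unmatched vertices are at distance greater than $k$. Each vertex has to output the ID of its partner, or declare itself unmatched. For example, this is the task of pairing nearby processors to back each other up, so that no two processors that could serve each other are both left out.

Barenboim and Goldenberg \cite{BG23} showed how to simulate algorithms on $G^k$ in CONGEST with reduced overhead. They name maximal matching among the problems that their method addresses, but their stated bounds concern coloring and maximal independent set (MIS). On $G$ itself, maximal matching takes $O(\Delta+\log^*n)$ rounds \cite{PR01}, and the linear term cannot be improved \cite{BBHORS19}. Simulating this optimal algorithm on $G^k$ costs $O(k\Delta^k+k\log^*n)$ rounds even with unbounded messages. We ask whether such a cost is inherent. {\em What is the right dependence on $\Delta$ for maximal matching of $G^k$?} To our knowledge this question has not been studied.

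The answer is that the dependence is logarithmic. For every $k\ge2$ we give deterministic algorithms with running times
\[
O(k^2\log\Delta+k\log^*n)\ \text{ in LOCAL},\qquad O(k^3\log\Delta+k^2\log^*n)\ \text{ in CONGEST}
\]
(Theorem \ref{thm:upper}). On trees we also obtain $O(k^3\sqrt{\log n})$ CONGEST rounds (Theorem \ref{thm:trees}). Our main result is a lower bound (Theorem \ref{thm:lower}). For sufficiently large $n$ and $2\le k\le n^{1/4}$, every deterministic LOCAL algorithm needs
\[
\Omega\Big(k\cdot\min\{k\log\Delta,\sqrt{\log n}\}+k\log^*n\Big)
\]
rounds, even on trees. Randomized algorithms with success probability $1-1/n$ obey the same bound with $\sqrt{\log\log n}$ in place of $\sqrt{\log n}$.

In particular, for constant $k\ge2$ the deterministic complexity on trees of unrestricted degree is $\Theta(\sqrt{\log n})$ in both models. For $k=1$ it is $\Omega(\log n/\log\log n)$ \cite{BBHORS19}.

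\subsection{Our Techniques}
All vertices of a rooted tree, except possibly the root, can be paired at distance at most $2$. It is therefore enough to cover $G$ by shallow trees whose roots are far apart, that is, to compute a ruling set. In LOCAL, and for $k=2$ in CONGEST, known algorithms then give the upper bound. For $k\ge3$ the usual route to a ruling set starts by coloring $G^k$, which takes time polynomial in $\Delta$ with the algorithm of \cite{BG23}. We avoid this by increasing the distance between roots by two at a time. The balls around the current roots are then disjoint, so the binary search of \cite{BG23} can run on all of them without congestion.

Known lower bounds for ruling sets \cite{BBKO22} limit this particular approach, but they do not apply to matching. Indeed, the unmatched vertices need not dominate anything, and there may be none at all. We retain only two properties of a matching of a tree power. First, unmatched vertices are not adjacent. Second, if we label each edge by the parity of the number of pairs that it separates, then every matched vertex sees an odd sum.

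We apply round elimination to this parity problem. When a round is removed, a vertex may become unsure of the bit on one of its edges. That single edge can then be used to make its sum even, whatever happens on the other edges. We show that all such vertices can be colored, in a relaxed sense, with few colors. The number of colors grows by a constant factor per round, and a contradiction arises as long as it stays below the degree.

\subsection{Related Work}
The pairing argument is the classical reason why the square of a connected graph of even order has a perfect matching; see Sumner \cite{S74}. The closest distributed result that we know is by Brandt, Chang, Greb\'ik, Grunau, Rozho\v{n} and Vidny\'anszky \cite{BCGGRV22}. They use parity to show that {\em perfect} matching in the square of a regular tree of constant degree needs $\Omega(\log n)$ rounds. Maximal matching takes $O(\log^*n)$ rounds for constant degree, so its hardness has a different source.

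For maximal matching of $G$, Balliu et al.\ \cite{BBHORS19} proved a deterministic lower bound of $\Omega(\min\{\Delta,\log n/\log\log n\})$. Khoury and Schild \cite{KS25} proved a randomized one of $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$. A recent preprint gives a deterministic $\tilde O(\log n)$-round LOCAL algorithm \cite{MM26}.

Ruling sets and their bit-by-bit construction are due to Awerbuch, Goldberg, Luby and Plotkin \cite{AGLP89}; see \cite{SEW13} for its use with a coloring. Ruling sets of $G^k$ in CONGEST were studied by Ghaffari \cite{G19} and by Maus, Peltonen and Uitto \cite{MPU23}. The latter algorithm is deterministic and, like ours, increases the distance gradually. It achieves the smaller domination distance $k^2$, in $\tilde O(k^2\log^4n\log\Delta)$ rounds.

Our lower bound uses round elimination \cite{L92,B19}. The relaxed colorings, their analysis by Hall's theorem, and their combination with levels and pointers come from the ruling set lower bound of Balliu, Brandt, Kuhn and Olivetti \cite{BBKO22}. What we add is the treatment of parity, which creates a new level in every round. We handle IDs by the ID graph method \cite{BGR21,BCGGRV22}, and randomness by the union bound of Chang, Kopelowitz and Pettie \cite{CKP19}.

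\section{Maximal matching of $G^k$ in $O(\log\Delta+\log^*n)$ rounds for constant $k\ge2$}

\subsection{High level description}
A vertex set is {\em $j$-separated} if any two of its vertices are at distance greater than $j$. A set $S'$ {\em $\beta$-dominates} $S$ if every vertex of $S$ is within distance $\beta$ of $S'$. A {\em $j$-labeling} of $S$ gives different labels to any two vertices of $S$ at distance at most $j$.

Algorithm \ref{alg} starts from the $0$-separated set $V$ and thins it out until it is $k$-separated. Only the vertices that remain may end up unmatched.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE $S=V$
\FOR{$\rho=0,1,\dots,\lceil k/2\rceil-1$}
\STATE Compute a $(2\rho+2)$-labeling of $S$ with short labels \hfill /* Lemma \ref{lem:label} */
\STATE Replace $S$ by a $(2\rho+2)$-separated subset \hfill /* Lemma \ref{lem:aglp} */
\ENDFOR
\STATE Grow a BFS forest from $S$ and pair its vertices bottom-up \hfill /* Lemma \ref{lem:pair} */
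\end{algorithmic}
\caption{Power-Matching($k$)}\label{alg}
\end{algorithm}

\subsection{Proof and run time analysis}

\begin{lem}\label{lem:pair}
Let $k\ge2$. Given a $k$-separated set $S$ that $\beta$-dominates $V$, for a known $\beta\ge1$, a maximal matching of $G^k$ can be computed in $O(\beta)$ CONGEST rounds.
\end{lem}
\begin{proof}
Build a spanning BFS forest rooted at $S$, and process its layers from the deepest one to the roots. In its turn, a vertex $v$ splits its unmatched children into pairs. If one child is left over, $v$ matches it to itself. This is possible because the only other vertex that can give $v$ a partner is its parent, which acts later. Partners are at distance at most $2$, and every vertex with a parent gets matched. So all unmatched vertices lie in $S$.
\end{proof}

\begin{lem}[\cite{AGLP89}]\label{lem:aglp}
Given a $j$-labeling of $S$ with $b$-bit labels, a $j$-separated subset that $jb$-dominates $S$ can be computed in $O(jb)$ CONGEST rounds.
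\end{lem}
\begin{proof}
Go over the $b$ positions. Remaining vertices with bit $0$ flood a one-bit signal to distance $j$, and remaining vertices with bit $1$ that hear it withdraw. Two vertices within distance $j$ cannot both survive a position where they differ. Each position adds at most $j$ to the domination distance.
\end{proof}

The next lemma extends the binary search of \cite{BG23}, which is the case $\rho=0$, from single vertices to disjoint balls.

\begin{lem}\label{lem:label}
Let $S$ be $2\rho$-separated, and put $D=(\Delta+1)^{\rho+2}$. A $(2\rho+2)$-labeling of $S$ with $O(\log D)$-bit labels can be computed deterministically in $O((\rho+1)(\log D+\log^*n))$ CONGEST rounds.
\end{lem}
\begin{proof}
If $D\ge n$ the IDs are such a labeling, so assume $D<n$. The balls $B(s)$ of radius $\rho$ around the vertices $s\in S$ are disjoint. Build a BFS tree in each ball, and write $\sigma(u)=s$ for $u\in B(s)$.

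A {\em witness} of $s$ is a triple $(u,w,u')$, where $u\in B(s)$, the vertex $u'$ lies in another ball, and each of $u,u'$ is equal or adjacent to $w$. There are at most $D$ witnesses of $s$. The vertices $\sigma(u')$ that occur in them are exactly the other vertices of $S$ within distance $2\rho+2$ of $s$.

We implement a step of Linial's color reduction \cite{L92}. Suppose that we have a $(2\rho+2)$-labeling with $b=O(\log n)$ bits. Let $q$ be the smallest prime greater than $Db$, so $q\le2Db$. Let $p_s$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of the label of $s$. Let $f_s(x)$ count the witnesses of $s$ with $p_s(x)=p_{\sigma(u')}(x)$, and write $f_s(I)=\sum_{x\in I}f_s(x)$. Distinct polynomials of degree below $b$ agree on fewer than $b$ points, so $f_s(\mathbb F_q)<q$. If every $s$ finds $x$ with $f_s(x)=0$, then the pairs $\langle x,p_s(x)\rangle$ form a new $(2\rho+2)$-labeling.

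To find $x$, each $s$ first sends its ID and label to its ball and to the neighbors of the ball. It can then {\em query} an interval $I\subseteq\{0,\dots,q-1\}$ as follows. The endpoints of $I$ are sent down the tree, and each $u\in B(s)$ passes them to its neighbors. Every $w$ that is equal or adjacent to $u$ returns to $u$ the contribution of the witnesses $(u,w,\cdot)$ to $f_s(I)$. These numbers are added up along the tree. They are smaller than $q=O(n\log n)$, and each vertex lies in at most one ball. Hence all vertices of $S$ can make a query simultaneously in $O(\rho+1)$ rounds.

Put $L=\lceil\log n\rceil$. If $|I|\le L$, we can replace the numbers by bit vectors indexed by $I$, and addition by OR. One query then reveals all zeros of $f_s$ in $I$. Starting from the whole range, $s$ repeatedly halves $I$ and keeps a half with $f_s(I)<|I|$. Once $|I|\le L$, it finds a zero using bit vectors. Thus a step takes $O(1+\log\lceil q/L\rceil)$ queries, and the new labels have $2\lceil\log q\rceil$ bits.

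The first step starts from the IDs. It has $q=O(DL)$, takes $O(\log D)$ queries, and produces labels of $O(\log D+\log L)$ bits. If $D\ge\sqrt L$ we are done. Otherwise, all later steps have $q=O(\sqrt L\log L)=O(L)$ and take $O(1)$ queries each. A step changes the length from $b$ to at most $2\log(2Db)+2$, so $O(\log^*n)$ steps bring it to $O(\log D)$.
\end{proof}

\begin{col}\label{col:ruling}
Given $S\subseteq V$, a $k$-separated subset that $O(k^3\log\Delta)$-dominates $S$ can be computed deterministically in $O(k^3\log\Delta+k^2\log^*n)$ CONGEST rounds.
\end{col}
\begin{proof}
Run the loop of Algorithm \ref{alg} on $S$. In each of its $\lceil k/2\rceil$ iterations, $\log D=O(k\log\Delta)$. By Lemmas \ref{lem:aglp} and \ref{lem:label}, an iteration takes $O(k^2\log\Delta+k\log^*n)$ rounds and adds $O(k^2\log\Delta)$ to the domination distance.
\end{proof}

In the LOCAL model the loop is unnecessary. Linial's algorithm \cite{L92} on $G^k$ gives a $k$-labeling of $V$ with $O(k\log\Delta)$ bits in $O(k\log^*n)$ rounds, and we apply Lemma \ref{lem:aglp} once. Combining either construction with Lemma \ref{lem:pair} proves the following theorem.

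\begin{thm}\label{thm:upper}
For every $k\ge2$, a maximal matching of $G^k$ can be computed deterministically in $O(k^2\log\Delta+k\log^*n)$ LOCAL rounds, and in $O(k^3\log\Delta+k^2\log^*n)$ CONGEST rounds.
\end{thm}

Two bounds that do not involve $\Delta$ also follow from Lemma \ref{lem:pair}. Using the IDs in Lemma \ref{lem:aglp} gives $O(k\log n)$ deterministic CONGEST rounds. Ghaffari \cite{G19} computes, with high probability, a $k$-separated set that $O(k^2\log\log n)$-dominates $V$ in $O(k^2\log\log n)$ CONGEST rounds (see \cite[Table 1]{MPU23}). This gives a randomized matching algorithm with the same running time.

\section{Maximal matching of tree powers in $O(\sqrt{\log n})$ rounds for constant $k\ge2$}

\subsection{High level description}
Let $G$ be a tree, and put $a=2^{\lceil\sqrt{\log n}\rceil}$. We reduce the problem to a subgraph of degree at most $a+1$. As in the forest decomposition of \cite{BE10}, the reduction is fast because few vertices of a tree have high degree.

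Start with $A_0=V$, and run phases $i=0,1,\dots,\lfloor\sqrt{\log n}\rfloor$. In phase $i$, a vertex $w$ is a {\em hub} if at least $a+2$ components of $G-w$ contain a vertex of $A_i$ within distance $k$ of $w$. Each hub nominates a nearest vertex of $A_i$, and the nominated vertices form $A_{i+1}$. Let $S_i$ consist of the vertices of $A_i$ that have no hub within distance $3k$.

Finally, let $S=\bigcup_iS_i$. Let $G'$ be the spanning subgraph whose edges are those on paths of length at most $k$ between vertices of $S$.

\subsection{Proof and run time analysis}

\begin{lem}\label{lem:hubs}
The set $S$ $O(k\sqrt{\log n})$-dominates $V$, and $G'$ has degree at most $a+1$. Both can be computed in $O(k\sqrt{\log n})$ CONGEST rounds.
\end{lem}
\begin{proof}
Consider the smallest subtree containing $A_i$. Its leaves lie in $A_i$, and every hub has degree at least $a+2$ in it. A tree with $m$ vertices of such degree has at least $am$ leaves. Hence $|A_{i+1}|\le|A_i|/a$, and $A_{i+1}$ is empty in the last phase. Every vertex of $A_i\setminus S_i$ is within distance $4k$ of $A_{i+1}$. This proves the domination bound.

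The distance between $S_i$ and $A_{i+1}$ exceeds $2k$, and $S_j\subseteq A_{i+1}$ for $j>i$. Let $w$ be a vertex that is not isolated in $G'$. It follows that the vertices of $S$ within distance $k$ of $w$ all lie in one set $S_i$. Since there is such a vertex, $w$ is not a hub in phase $i$. Each edge of $G'$ at $w$ leads to a different component of $G-w$ containing such a vertex. Thus there are at most $a+1$ of these edges.

For the implementation, fix a vertex set $A$. For an edge $wu$, let $\delta(w,u)$ be the distance from $w$ to the nearest vertex of $A$ on the side of $u$. It equals $1$ if $u\in A$. Otherwise it equals $1+\min_z\delta(u,z)$, over the neighbors $z\ne w$ of $u$. So all values up to $k$ are found in $O(k)$ rounds. For $A=A_i$ they identify the hubs. For $A=S$ they identify $G'$, whose edges are those with $\delta(w,u)+\delta(u,w)-1\le k$. To nominate, grow a BFS forest of depth $k$ from $A_i$ and select the roots whose trees contain a hub. The set $S_i$ is found by flooding from the hubs.
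\end{proof}

Now apply Corollary \ref{col:ruling} to $S$ in the network $G'$. This takes $O(k^3\sqrt{\log n})$ rounds. The resulting subset is $k$-separated in $G'$, and hence in $G$, by the definition of $G'$. It $O(k^3\sqrt{\log n})$-dominates $V$. Lemma \ref{lem:pair} yields the next theorem.

\begin{thm}\label{thm:trees}
If $G$ is a tree and $k\ge2$, a maximal matching of $G^k$ can be computed deterministically in $O(k^3\sqrt{\log n})$ CONGEST rounds.
\end{thm}

\section{Lower bound for maximal matching of $G^k$ in the LOCAL model}

\subsection{High level description}
We first define the parity problem. Fix an even $d\ge2$ and integers $t,M\ge1$. A {\em test} is the part of an infinite $d$-regular tree that lies within distance $t$ of an endpoint of a {\em central edge} $uv$. Its vertices carry distinct labels from $[M]$, and each vertex assigns distinct {\em ports} from $[d]$ to its edges. The {\em view} of $u$ is the ball of radius $t$ around $u$, with its labels and ports.

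A {\em rule} maps each view either to the symbol ``marked'' or to $d$ bits with an odd sum, one bit per port. The rule {\em passes} a test if the following two conditions hold.
\begin{itemize}
\item The vertices $u$ and $v$ are not both marked.
\item If neither is marked, they give the same bit to the edge $uv$.
\end{itemize}
In Sections \ref{sec:elim} and \ref{sec:id} we show that, for large $M$, passing all tests requires $t=\Omega(\log d)$. In Section \ref{sec:red} we turn a $T$-round matching algorithm into a rule with $t=O(T/k+1)$, where $d$ can be as large as $\Delta^{\Omega(k)}$.

\subsection{Eliminating one round}\label{sec:elim}
A {\em port graph} $P$ is a finite loopless multigraph in which each end of an edge carries a port from $[d]$. We say that an edge joins $(x,i)$ to $(y,j)$, and write $E(x,i)$ for the set of edges at port $i$ of $x$. Every set $E(x,i)$ is required to be nonempty. One should think of $x$ as a state of knowledge, and of $E(x,i)$ as the possibilities for what lies behind port $i$.

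An {\em extension} of $x$ is a tuple $\hat x=(x;e_1,\dots,e_d)$ with $e_i\in E(x,i)$. The extensions are the vertices of a port graph $P^+$. For every edge $e$ of $P$ that joins $(x,i)$ to $(y,j)$, and all extensions $\hat x$ of $x$ and $\hat y$ of $y$ that contain $e$, the graph $P^+$ has an edge joining $(\hat x,i)$ to $(\hat y,j)$.

Following \cite{BBKO22}, we relax the notion of coloring. A vertex set $W$ is {\em loosely $c$-colorable} if each $x\in W$ can be given a subset $C(x)$ of a palette of $c$ colors, and a set $X(x)$ of {\em exempt} ports, such that:
\begin{itemize}
\item $|X(x)|<|C(x)|$;
\item $C(x)\cap C(y)=\emptyset$ whenever an edge joins non-exempt ports of $x,y\in W$.
\end{itemize}
An independent set is loosely $1$-colorable. By using disjoint palettes, a union of sets can be loosely colored with the sum of their numbers of colors.

\begin{lem}\label{lem:hall}
Let $W\subseteq V(P^+)$ be loosely $c$-colorable, and let $A\subseteq V(P)$. Suppose that each $x\in A$ has a port $i_x$ and nonempty sets $F(x,i)\subseteq E(x,i)$, for $i\ne i_x$, such that:
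\begin{enumerate}
\item $F(x,i)$ contains every edge of $E(x,i)$ that leads to $A$;
\item every choice of edges $e_i\in F(x,i)$, $i\ne i_x$, can be completed to an extension of $x$ that lies in $W$.
\end{enumerate}
Then $A$ is loosely $2c$-colorable.
\end{lem}
\begin{proof}
Say that $x$ {\em uses} a color $\gamma$ on $e\in E(x,i)$ if some extension $\hat x\in W$ that contains $e$ has $\gamma\in C(\hat x)$ and $i\notin X(\hat x)$. The two endpoints of an edge never use the same color on it, since the corresponding extensions would be joined at non-exempt ports.

Fix $x\in A$. Form a bipartite graph between the colors and the ports $i\ne i_x$. Join $\gamma$ to $i$ if $F(x,i)$ has an edge on which $x$ does not use $\gamma$. Suppose that this graph has a matching that covers all colors. At each matched port, choose an edge of $F(x,i)$ on which the matched color is not used. At the other ports $i\ne i_x$, choose any edge of $F(x,i)$. Complete this choice to $\hat x\in W$. For each $\gamma\in C(\hat x)$, the port matched to $\gamma$ must be exempt at $\hat x$. This contradicts $|X(\hat x)|<|C(\hat x)|$.

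By Hall's theorem, there is a set $Z(x)$ of colors whose set $Y(x)$ of adjacent ports satisfies $|Y(x)|<|Z(x)|$. Put $C(x)=Z(x)\times\{0,1\}$ and $X(x)=Y(x)\cup\{i_x\}$. Then $|X(x)|\le|Z(x)|<|C(x)|$. Suppose that $e$ joins non-exempt ports $(x,i)$ and $(y,j)$, with $x,y\in A$. Since $e\in F(x,i)$ and $i\notin Y(x)$, the vertex $x$ uses all colors of $Z(x)$ on $e$. Likewise, $y$ uses all colors of $Z(y)$ on $e$. Hence $Z(x)\cap Z(y)=\emptyset$.
\end{proof}

Next we define the invariant. An {\em $r$-solution} of a port graph assigns each vertex a {\em level} $\lambda(x)\in\{0,\dots,r\}\cup\{\infty\}$, and assigns bits to the ports of the vertices of level $\infty$. A vertex of finite level is a {\em pointer} if it has a port all of whose edges lead to vertices of smaller level. We require the following.
\begin{enumerate}
\item[(a)] The bits of each vertex of level $\infty$ have an odd sum. An edge between two such vertices has the same bit at both ends.
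\item[(b)] For each $j\le r$, the vertices of level $j$ that are not pointers form a loosely $4^r2^j$-colorable set.
\end{enumerate}

\begin{lem}\label{lem:elim}
If $P^+$ has an $r$-solution, then $P$ has an $(r+1)$-solution.
\end{lem}
\begin{proof}
Let $\hat\lambda$ denote the levels in $P^+$. For $j\le r$, let $W_j$ be the set of vertices of $P^+$ that have level at most $j$ and are not pointers. By (b), $W_j$ is loosely $4^r2^{j+1}$-colorable.

For an edge $e$ at $x$, let $m(x,e)$ be the largest level of an extension of $x$ that contains $e$. An edge $e$ between $x$ and $y$ is {\em low at $x$} if $m(x,e)$ is finite and $m(x,e)\le m(y,e)$. Let $U$ be the set of vertices at which some edge is low. For $x\in U$ define
\[
\lambda(x)=\min\{m(x,e): e\text{ is low at }x\}\le r .
\]
The vertices outside $U$ will receive level $r+1$ or $\infty$.

Suppose that $\hat x=(x;e_1,\dots,e_d)$ is a pointer through port $i$, and that $e_i$ leads to $y$. All extensions of $y$ that contain $e_i$ are joined to this port. Hence $m(y,e_i)<\hat\lambda(\hat x)\le m(x,e_i)$, and therefore
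\begin{equation}\label{eq:ptr}
e_i\text{ is not low at }x,\qquad y\in U,\qquad \lambda(y)<\hat\lambda(\hat x).
\end{equation}

\noindent{\bf Levels $j\le r$.} Let $A$ be the set of vertices of $P$ that have level $j$ and are not pointers. For $x\in A$, take an edge $e$ that is low at $x$ and has $m(x,e)=j$. Let $i_x$ be its port. For $i\ne i_x$, let $F(x,i)$ consist of the edges of $E(x,i)$ that lead to level at least $j$. This set contains the edges that lead to $A$, and it is nonempty because $x$ is not a pointer.

Any choice from these sets, together with $e$, is an extension of level at most $j$. By (\ref{eq:ptr}), it is not a pointer through $i_x$, since $e$ is low at $x$. It is not a pointer through another port either, since the edge chosen there leads to level at least $j$. So it lies in $W_j$. By Lemma \ref{lem:hall}, $A$ is loosely colorable with $2\cdot4^r2^{j+1}=4^{r+1}2^j$ colors.

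\medskip
\noindent{\bf Level $\infty$.} Let $e$ join two vertices $x,y\notin U$. Then $m(x,e)=m(y,e)=\infty$, as otherwise $e$ would be low at one of them. So both $x$ and $y$ have extensions of level $\infty$ that contain $e$. Each such extension of $x$ is joined to each such extension of $y$. By (a), they all have the same bit at the port of $e$. Call this bit $b(e)$.

For $x\notin U$, let $F(x,i)$ consist of the edges of $E(x,i)$ that lead outside $U$. If some $F(x,i)$ is empty, give $x$ level $r+1$, which makes it a pointer. Otherwise, consider the sums $\sum_ib(e_i)$ over all choices $e_i\in F(x,i)$. If all of them are odd, then $b$ is constant on each $F(x,i)$. In this case give $x$ level $\infty$, with these constants as its bits. Condition (a) holds in $P$.

\medskip
\noindent{\bf Level $r+1$.} Give level $r+1$ to the set $A$ of all remaining vertices. Let $x\in A$. If $b$ takes both values on some $F(x,i)$, let $i_x$ be such a port. Otherwise all the sums at $x$ are even, and we choose $i_x$ arbitrarily. In both cases, every choice of $e_i\in F(x,i)$, $i\ne i_x$, can be completed by an edge of $F(x,i_x)$ so that the sum is even.

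The resulting extension has finite level, by (a). None of its edges leads to $U$, so by (\ref{eq:ptr}) it is not a pointer. Thus it lies in $W_r$. By Lemma \ref{lem:hall}, $A$ is loosely colorable with $2\cdot4^r2^{r+1}\le4^{r+1}2^{r+1}$ colors. This completes the proof of (b).
\end{proof}

\subsection{Lower bound for the parity problem}\label{sec:id}
We start the elimination from a port graph whose vertices are the labels themselves.

\begin{lem}\label{lem:id}
For $d\ge2$ and $g\ge3$ there is a simple port graph $P_0$ of girth greater than $g$, with $1\le N\le d^{15g}$ vertices, that has the following property. For every set $A$ of at least $N/(4d^2)$ vertices and all $i,j\in[d]$, some edge joins $(x,i)$ to $(y,j)$ with $x,y\in A$.
\end{lem}
\begin{proof}
Put $\theta=256d^6$, $N_0=8\theta^g\le d^{15g}$ and $z=N_0/(8d^2)$. On $N_0$ vertices, join each pair independently with probability $\theta/N_0$, and choose both ports of each edge uniformly at random. A fixed set of $z$ vertices spans no edge with ports $i,j$ with probability at most
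\[
\exp\Big(-\frac{\theta}{N_0d^2}\cdot\frac{z^2}{4}\Big)=e^{-N_0}.
\]
Since $d^22^{N_0}e^{-N_0}<1/2$, with probability greater than $1/2$ every set of $z$ vertices spans edges with all pairs of ports. The expected number of cycles of length at most $g$ is at most $\theta^g$. So with probability at least $1/2$ there are at most $N_0/4$ such cycles. Fix a graph with both properties, and delete a vertex from each short cycle.

Then, as long as some vertex has an empty port, delete it. The vertices deleted because of port $i$ span no edge with ports $i,i$, since its first deleted endpoint would have had an edge at port $i$. Hence this process deletes fewer than $dz\le N_0/4$ vertices. The remaining graph has $N\ge N_0/2$ vertices, and $N/(4d^2)\ge z$.
\end{proof}

\begin{lem}\label{lem:base}
If $d$ is even and $2\cdot8^r\le d$, then $P_0$ has no $r$-solution.
\end{lem}
\begin{proof}
Suppose that it has one. We give each vertex $x$ a type of one of three kinds.
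\begin{itemize}
\item If $x$ has level $\infty$, it has a port $i$ with bit $1$ and a port $j$ with bit $0$, because its sum is odd and $d$ is even. Its type is $(i,j)$. There are at most $d^2$ such types.
\item If $x$ is a pointer, its type consists of its level and a port $i$ through which it points. There are at most $rd\le d^2$ such types.
\item Otherwise, its type consists of its level, a color of $C(x)$ and a non-exempt port $i$. Such a port exists because $|X(x)|<|C(x)|\le8^r$. There are at most $d\sum_{j\le r}4^r2^j\le d^2$ such types.
\end{itemize}
Some type is shared by at least $N/(4d^2)$ vertices. By Lemma \ref{lem:id}, two of them are joined by an edge with ports $i,j$ in the first case, or with ports $i,i$ in the other cases. This edge violates (a), the definition of a pointer, or the loose coloring, respectively.
\end{proof}

\begin{lem}\label{lem:parity}
Let $d$ be even, $2\cdot8^t\le d$ and $d^{45t}\le M$. There is a family of at most $2^{M^2}$ tests such that no rule passes all of them.
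\end{lem}
\begin{proof}
Take $P_0$ with $g=2t+1$, and name its vertices by labels from $[M]$. The family consists of the tests that are subgraphs of $P_0$, with the inherited ports. Each is determined by its edge set, so there are at most $2^{M^2}$ of them. Define $P_{j+1}=P_j^+$.

An {\em unfolding} of a port graph is a map to it from an infinite $d$-regular tree with ports, which sends vertices to vertices and edges to edges, and respects endpoints and ports. Since no port is empty, an unfolding can be grown greedily from any given edge.

An unfolding of $P^+$ projects to an unfolding of $P$. The image $(x;e_1,\dots,e_d)$ of a tree vertex $v$ in $P^+$ determines the images in $P$ of $v$, of its edges, and of its neighbors. By induction, the image of $v$ in $P_t$ determines the ports and the images in $P_0$ of the entire ball of radius $t$ around $v$.

Paths of the tree are mapped to non-backtracking walks of $P_0$, whose girth exceeds $2t+1$. So the vertices within distance $t$ of the endpoints of a tree edge have distinct images, and form a test of our family. Thus each vertex of $P_t$ determines a view. Moreover, each edge of $P_t$ joins the two views of some test of the family, at the ports of its central edge.

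Suppose that a rule passes all these tests. Give level $0$ to the vertices of $P_t$ whose views are marked. Give the other vertices level $\infty$ and the bits of the rule. The marked vertices are independent, so this is a $0$-solution of $P_t$. Applying Lemma \ref{lem:elim} $t$ times gives a $t$-solution of $P_0$, contrary to Lemma \ref{lem:base}.
\end{proof}

\subsection{Application to maximal matching of $G^k$}\label{sec:red}
We replace each vertex of a test by a {\em gadget}, which is a tree with an odd number $s$ of vertices and $d$ {\em terminals}. The gadget is defined for every even $d$ with $2\le d\le d_{\max}$, as follows.
\begin{itemize}
\item If $k\le10$, let $d_{\max}=\Delta$ and $\ell=1$. The gadget is a single vertex, which serves as all terminals.
\item If $k\ge11$, let $h=\lfloor(k-3)/8\rfloor$, $d_{\max}=(\Delta-1)^h$ and $\ell=2h$. Take $d$ leaves of a complete $(\Delta-1)$-ary tree of depth $h$, together with their ancestors. Hang a path of $h$ edges from each of these leaves, and lengthen one path by an edge if this is needed to make $s$ odd. The ends of the paths are the terminals.
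\end{itemize}
In both cases $\ell=\Theta(k)$, $\log d_{\max}=\Omega(k\log\Delta)$ and $s\le kd$. The gadget has diameter at most $(k-1)/2$, and terminals with different indices are at distance at least $\ell-1$.

Assume $sM\le n$. For a test $H$ we define a tree $G(H)$. Replace the vertex labeled $x$ by a gadget with IDs $(x-1)s+1,\dots,xs$, assigned in a fixed order. Replace an edge with ports $i,j$ by an edge between terminal $i$ and terminal $j$ of the corresponding gadgets. Finally, choose a leaf of $H$, and hang a path containing all unused IDs of $[n]$ from the terminal of one of its unused ports. The tree $G(H)$ has $n$ vertices and degree at most $\Delta$.

\begin{lem}\label{lem:red}
Let $\mathcal A$ be a deterministic $T$-round algorithm, and let $t=\lceil(T+k+1)/\ell\rceil+1$. There is a rule that passes every test $H$ for which $\mathcal A$ computes a maximal matching of $G(H)^k$.
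\end{lem}
\begin{proof}
Let $uv$ be the central edge, and let $Q_u$ be the gadget of $u$. The gadgets of vertices at distance at least $t$ from $u$ in $H$, and the added path, are at distance at least $(t-1)\ell+1>T+k+1$ from $Q_u$. The output of a vertex depends only on its ball of radius $T+1$. Hence the view of $u$ determines the outputs of all vertices within distance $k$ of $Q_u$.

Call two vertices a {\em pair} if they are within distance $k$ and name each other as partners. The bit of port $i$ is the parity of the number of pairs whose connecting path uses the edge that leaves $Q_u$ at port $i$. The rule marks $u$ if these bits have an even sum, and outputs the bits otherwise. This depends only on the view of $u$, and $u$ and $v$ obtain the same bit for $uv$.

Suppose that $\mathcal A$ is correct on $G(H)$. A path crosses the boundary of $Q_u$ an odd number of times exactly when precisely one of its ends is in $Q_u$. So the sum of the bits has the parity of the number of matched vertices in $Q_u$. As $s$ is odd, a marked gadget contains an unmatched vertex. Every vertex of $Q_u$ is within distance $k$ of every vertex of $Q_v$. By maximality, $u$ and $v$ are not both marked.
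\end{proof}

For the $\log^*n$ term we use Linial's lower bound \cite{L92} in the following form. Suppose that a function $f$ with three possible values satisfies $f(x_1,\dots,x_{2t+1})\ne f(x_2,\dots,x_{2t+2})$ for all distinct $x_1,\dots,x_{2t+2}\in[M]$. Then $t\ge\frac12\log^*M-O(1)$.

\begin{thm}\label{thm:lower}
Let $n$ be sufficiently large, $\Delta\ge3$ and $2\le k\le n^{1/4}$. Every deterministic LOCAL algorithm that computes a maximal matching of $G^k$ on all $n$-vertex trees $G$ of degree at most $\Delta$ needs
\[
\Omega\Big(k\cdot\min\{k\log\Delta,\sqrt{\log n}\}+k\log^*n\Big)
\]
rounds. For randomized algorithms with failure probability at most $1/n$, the bound holds with $\sqrt{\log\log n}$ in place of $\sqrt{\log n}$. The implied constants are absolute.
\end{thm}
\begin{proof}
Let $T$ be the running time, and let $t=O(T/k+1)$ be as in Lemma \ref{lem:red}. Put $M=\lfloor\sqrt n\rfloor$ in the deterministic case, and $M=\lfloor(\log n)^{1/3}\rfloor$ in the randomized case. We will only use $d\le2^{\sqrt{\log M}}$, so $sM\le kdM\le n$.

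For every family of at most $2^{M^2}$ tests, some rule passes all of them. In the deterministic case this is Lemma \ref{lem:red}. In the randomized case we have $2^{M^2}<n$. By a union bound, we can fix a random string for each ID so that the algorithm is correct on $G(H)$ for all $H$ in the family. Then Lemma \ref{lem:red} applies again.

First, let $d$ be the largest even number not exceeding $\min\{d_{\max},2^{\sqrt{\log M}}\}$. If $t\le(\log d)/100$, then $2\cdot8^t\le d$ and $d^{45t}\le M$, which contradicts Lemma \ref{lem:parity}. Hence
\[
t>\frac{\log d}{100}=\Omega\big(\min\{k\log\Delta,\sqrt{\log M}\}\big).
\]

Second, let $d=2$. Take the tests that are paths on which port $1$ always leads left and port $2$ always leads right. There are at most $M^M\le2^{M^2}$ of them. A rule has three possible outputs: marked, $(0,1)$ and $(1,0)$. If it passes such a test, the two central vertices have different outputs. By Linial's bound, $t\ge\frac12\log^*M-O(1)=\frac12\log^*n-O(1)$.

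Together, $T/k+1=\Omega(\min\{k\log\Delta,\sqrt{\log M}\}+\log^*n)$. For large $n$ the additive $1$ is absorbed by the $\log^*n$ term, and the theorem follows.
\end{proof}

Theorems \ref{thm:upper}, \ref{thm:trees} and \ref{thm:lower} give the following tight bounds.

\begin{col}
Let $\Delta\ge3$ and $k\ge2$. The deterministic round complexity of maximal matching of $G^k$ is:
\begin{enumerate}
\item $\Theta(\log\Delta+\log^*n)$ in both LOCAL and CONGEST, if $k$ is constant and $\Delta\le2^{\sqrt{\log n}}$;
\item $\Theta(\min\{\log\Delta,\sqrt{\log n}\}+\log^*n)$ on trees in both models, if $k$ is constant;
\item $\Theta(k^2\log\Delta+k\log^*n)$ in LOCAL, if $\Delta^k\le2^{\sqrt{\log n}}$.
\end{enumerate}
\end{col}

\noindent{\large\bf Conclusion}\\
Allowing partners to be two hops apart reduces the dependence of maximal matching on the degree from linear to logarithmic, and no larger constant distance reduces it further. Three gaps remain. For constant $k\ge2$ and general graphs of unrestricted degree, the deterministic complexity lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. The randomized complexity lies between $\Omega(\sqrt{\log\log n})$ and $O(\log\log n)$. For growing $k$, our CONGEST bound exceeds the LOCAL bound by a factor of $k$.

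\begin{thebibliography}{99}
\bibitem{AGLP89} B. Awerbuch, A. Goldberg, M. Luby, S. Plotkin. Network decomposition and locality in distributed computation. FOCS 1989.
\bibitem{BBHORS19} A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, J. Suomela. Lower bounds for maximal matchings and maximal independent sets. FOCS 2019.
\bibitem{BBKO22} A. Balliu, S. Brandt, F. Kuhn, D. Olivetti. Distributed $\Delta$-coloring plays hide-and-seek. STOC 2022. arXiv:2110.00643.
\bibitem{BE10} L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. Distributed Computing 22, 2010.
\bibitem{BG23} L. Barenboim, U. Goldenberg. Speedup of distributed algorithms for power graphs in the CONGEST model. arXiv:2305.04358.
\bibitem{B19} S. Brandt. An automatic speedup theorem for distributed problems. PODC 2019.
\bibitem{BCGGRV22} S. Brandt, Y.-J. Chang, J. Greb\'ik, C. Grunau, V. Rozho\v{n}, Z. Vidny\'anszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. ITCS 2022. arXiv:2106.02066.
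\bibitem{BGR21} S. Brandt, C. Grunau, V. Rozho\v{n}. The randomized local computation complexity of the Lov\'asz local lemma. PODC 2021.
\bibitem{CKP19} Y.-J. Chang, T. Kopelowitz, S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. SIAM J. Comput. 48, 2019.
\bibitem{G19} M. Ghaffari. Distributed maximal independent set using small messages. SODA 2019.
\bibitem{KS25} S. Khoury, A. Schild. Round elimination via self-reduction: randomized lower bounds for distributed maximal matching. FOCS 2025.
\bibitem{L92} N. Linial. Locality in distributed graph algorithms. SIAM J. Comput. 21, 1992.
\bibitem{MPU23} Y. Maus, S. Peltonen, J. Uitto. Distributed symmetry breaking on power graphs via sparsification. PODC 2023. arXiv:2302.06878.
\bibitem{PR01} A. Panconesi, R. Rizzi. Some simple distributed algorithms for sparse networks. Distributed Computing 14, 2001.
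\bibitem{SEW13} J. Schneider, M. Elkin, R. Wattenhofer. Symmetry breaking depending on the chromatic number or the neighborhood growth. Theoret. Comput. Sci. 509, 2013.
\bibitem{S74} D. Sumner. Graphs with 1-factors. Proc. Amer. Math. Soc. 42, 1974.
\bibitem{MM26} Deterministic distributed maximal matching in nearly-logarithmic time. Preprint, arXiv:2612.43798.
\end{thebibliography}
\end{document}
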